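# Rigidity of Multiplicative Smoothness and the Invariant Price of Anarchy of Randomised Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative smoothness bounds the Price of Anarchy (PoA) for Nash welfare without comparing utilities across agents. A $(\Lambda,\lambda)$-multiplicatively smooth game has pure PoA at most $\Lambda^{1/\lambda}$, and for $\lambda=1$ this bound is known to extend to coarse correlated equilibria. We ask what the condition forces on the game itself. For finite $n$-player games with positive surpluses, we prove that it is *rigid*: the opponents can change a player's weighted log-payoff ratio between two actions by at most $16\sqrt n\log\Lambda$, and the order $\sqrt n$ is attained. For fixed $\Lambda>1$ and $\lambda<1$, we then show that the worst-case ex ante PoA of mixed and correlated equilibria is $\Lambda^{\Theta(n^{3/2})}$, while that of coarse correlated equilibria is unbounded already for two players. If welfare is evaluated ex post, the worst case for mixed and correlated equilibria is $\Lambda^{\Theta(n^{3/2})}$ even for $\lambda=1$. Finally, for invariant conditions that bound the geometric mean of deviation payoffs in terms of current and optimal welfare, we determine the exact worst-case ex ante guarantee for coarse correlated equilibria.

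## I. Introduction

This paper argues that multiplicative smoothness says more about the structure of a game, and less about its randomised equilibria, than its resemblance to classical smoothness suggests. We first recall the classical theory, then its invariant counterpart, and then explain where the two differ.

The Price of Anarchy (PoA) [1] compares optimal welfare with welfare at the worst equilibrium. For utilitarian welfare, many bounds come from Roughgarden's smoothness inequality [2]. The inequality involves only pure profiles, yet the resulting bound holds unchanged for mixed, correlated and coarse correlated equilibria.

A sum of utilities presupposes a common unit. When there is none, social choice theory leads to the weighted Nash welfare [3]. Bilò et al. [4] obtained tight pure PoA bounds for this objective in load balancing. Shilov, Nax and Bolognani [5] introduced a general method, $(\Lambda,\lambda)$-multiplicative smoothness, which is invariant under Cardinal Non-Comparability (CNC), that is, under player-specific changes of units and zeros. They prove the pure bound $\Lambda^{1/\lambda}$ and extend it to coarse correlated equilibria when $\lambda=1$ and welfare is evaluated ex ante. We know of no earlier bound for randomised equilibria under this condition when $\lambda<1$, or when welfare is evaluated ex post.

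Invariance forces the two welfare exponents in their inequality to sum to one. As a consequence, if the two profiles are drawn independently from the same product distribution, the logarithmic slack of the inequality has mean exactly $\log\Lambda$. A nonnegative quantity with a small mean under *every* product distribution is heavily constrained. We therefore ask: *how much strategic interaction can a multiplicatively smooth game contain, and what does the answer imply for its randomised equilibria?*

Earlier work studies other limits of smoothness. Nadav and Roughgarden [6] identify, by duality, the distributions to which additive smoothness bounds apply. Local smoothness [7] covers correlated but not coarse correlated equilibria. Kesselheim and Kodric [8] show that smoothness guarantees for auctions can fail under risk aversion. It is also known that coarse correlated equilibria can use strictly dominated actions [9], [10], a phenomenon we exploit in Section V. Our structural question is close in spirit to the stability of approximately modular functions [11], although we use no result from that theory.

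*Contributions.* All results concern finite games with positive surpluses. (i) We prove a rigidity theorem of optimal order $\sqrt n$, independent of the number of actions (Sections III and IV). (ii) We deduce a welfare bound for every undominated profile, and hence for correlated equilibria. A two-action game built from an error-correcting code matches the exponent up to a constant factor with a mixed equilibrium (Section IV). (iii) We show that no bound survives for coarse correlated equilibria when $\Lambda>1$ and $\lambda<1$, and we characterise the conditions of the same type that do give one (Section V).

The table lists the worst-case PoA for fixed $\Lambda>1$ and $\lambda$, as $n\to\infty$.

| Equilibria and criterion | $\lambda=1$ | $\lambda<1$ |
|---|---|---|
| Pure Nash | $\le\Lambda$ [5] | $\le\Lambda^{1/\lambda}$ [5] |
| Mixed or correlated, ex ante | $\le\Lambda$ [5] | $\Lambda^{\Theta(n^{3/2})}$ |
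| Mixed or correlated, ex post | $\Lambda^{\Theta(n^{3/2})}$ | $\Lambda^{\Theta(n^{3/2})}$ |
| Coarse correlated, ex ante | $\le\Lambda$ [5] | unbounded for every $n\ge2$ |

## II. Framework

### A. Game model and equilibrium

There are $n\ge2$ players with finite action sets $S_i$, and $S=\prod_iS_i$. Player $i$ maximises the expectation of her surplus $\pi_i:S\to\mathbb R_{>0}$ over a baseline outcome, which we keep outside $S$. On surpluses, CNC transformations act as individual positive scalings.

A distribution $\sigma$ on $S$ is a *coarse correlated equilibrium* (CCE) if
$$\mathbb E_\sigma\pi_i(s)\ge\mathbb E_\sigma\pi_i(a,s_{-i})\qquad\text{for all } i \text{ and all } a\in S_i.$$
It is a *correlated equilibrium* (CE) if this also holds conditionally on each value of $s_i$ that has positive probability. A CCE that is a product distribution is a *mixed Nash equilibrium* (MNE), and one that is a point mass is a *pure Nash equilibrium* (PNE). Thus $\mathrm{PNE}\subset\mathrm{MNE}\subset\mathrm{CE}\subset\mathrm{CCE}$.

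### B. Nash welfare and Price of Anarchy

Fix weights $p_i>0$ with $\sum_ip_i=1$. The Nash welfare is $W(s)=\prod_i\pi_i(s)^{p_i}$. We write $s^\star$ for a maximiser and $W^\star=W(s^\star)$. A distribution has *ex ante* welfare $\overline W(\sigma)=\prod_i(\mathbb E_\sigma\pi_i)^{p_i}$ and *ex post* welfare $\mathbb E_\sigma W$. For an equilibrium class $X$, let
$$\mathrm{PoA}_X=\sup_{\sigma\in X}\frac{W^\star}{\overline W(\sigma)},\qquad \mathrm{PoA}^{\rm post}_X=\sup_{\sigma\in X}\frac{W^\star}{\mathbb E_\sigma W}.$$
The first is the definition used in [5]. Both are CNC-invariant.

### C. Multiplicative smoothness

Let $Q(s,s')=\prod_i\pi_i(s_i',s_{-i})^{p_i}$.

**Definition II.1** ([5]). For $\Lambda\ge1$ and $\lambda\in(0,1]$, a game is $(\Lambda,\lambda)$-*multiplicatively smooth* if
$$Q(s,s')\ge\Lambda^{-1}\,W(s')^{\lambda}\,W(s)^{1-\lambda}\qquad\text{for all } s,s'\in S.\tag{1}$$

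We call such a game $(\Lambda,\lambda)$-smooth for short. Throughout, we use the notation
$$c=\log\Lambda,\qquad \theta=\frac{1-\lambda}{\lambda},\qquad v_i=p_i\log\pi_i,\qquad F=\lambda\log W=\lambda\sum_iv_i.$$
Condition (1) then reads
$$\sum_i\big[v_i(s_i',s_{-i})-v_i(s)\big]\ \ge\ F(s')-F(s)-c.\tag{2}$$

Hölder's inequality gives $\prod_i(\mathbb E Y_i)^{p_i}\ge\mathbb E\prod_iY_i^{p_i}$ for positive random variables $Y_i$. As in the proof of [5, Theorem III.4], every CCE therefore satisfies
$$\overline W(\sigma)\ge\mathbb E_\sigma W(s),\qquad \overline W(\sigma)\ge\prod_i\big(\mathbb E_\sigma\pi_i(s_i^\star,s_{-i})\big)^{p_i}\ge\mathbb E_\sigma Q(s,s^\star).\tag{3}$$

## III. Rigidity of Multiplicative Smoothness

Fix a $(\Lambda,\lambda)$-smooth game, a player $i$, and two actions $a,b\in S_i$. For $t\in S_{-i}$, define the private and the social gain from playing $a$ instead of $b$:
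$$d(t)=v_i(a,t)-v_i(b,t),\qquad D(t)=F(a,t)-F(b,t).$$
For a distribution $\mu$ on $S_{-i}$, write $d(\mu)=\mathbb E_\mu d$. We show that $D$ concentrates around $d(\mu)$ under every product distribution $\mu$. We then connect any two opponent profiles by a short chain of overlapping product distributions.

### A. Concentration under independent play

Write $y_+=\max\{y,0\}$.

**Lemma III.1** (Concentration). *For every product distribution $\mu$ on $S_{-i}$,*
$$\mathbb E_\mu\big(D-d(\mu)\big)_+\le c,\qquad \mathbb E_\mu\big(d(\mu)-D\big)_+\le c.$$

*Proof.* Let $s=(b,t)$ with $t\sim\mu$. For $s'\in S$, consider the average slack in (2),
$$R(s')=c+\mathbb E\Big[\sum_j\big(v_j(s_j',s_{-j})-v_j(s)\big)+F(s)\Big]-F(s')\ \ge\ 0.$$
Take $s'=(b,t')$ with $t'\sim\mu$ independent of $t$. Since $\mu$ is a product, $s'$ and every profile $(s_j',s_{-j})$ have the same law as $s$. Hence $\mathbb E R(b,t')=c$.

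For fixed $t'$, the terms with $j\ne i$ are the same in $R(b,t')$ and $R(a,t')$. Therefore
$$D(t')-d(\mu)=R(b,t')-R(a,t')\le R(b,t').$$
Taking positive parts and expectations proves the first inequality. Exchanging $a$ and $b$ proves the second. ∎

### B. Chains of product distributions

The next lemma applies the standard Hellinger estimate for product measures; see [12, Section 2.4].

**Lemma III.2** (Short chains). *Let $t,t'\in S_{-i}$ and $K=\lfloor4\sqrt n\rfloor$. There are product distributions $\mu_0,\dots,\mu_K$ on $S_{-i}$ such that $\mu_0$ and $\mu_K$ are the point masses at $t$ and $t'$, and*
$$\sum_x\min\{\mu_{k-1}(x),\mu_k(x)\}\ge\tfrac12\qquad\text{for } k=1,\dots,K.$$

*Proof.* Let $\Delta$ be a right angle divided by $K$. Since $K\ge3.2\sqrt n$ for $n\ge2$, we have $\Delta\le1/(2\sqrt n)$. Under $\mu_k$, each opponent $j$ independently plays $t_j$ with probability $\cos^2(k\Delta)$ and $t_j'$ otherwise.

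The affinity $A=\sum_x\sqrt{\mu_{k-1}(x)\mu_k(x)}$ factorises over the opponents. Each factor is $\cos\Delta$ if $t_j\ne t_j'$, and $1$ otherwise. Thus
$$1-A^2\le1-(1-\sin^2\Delta)^{n-1}\le n\Delta^2\le\tfrac14.$$
By the Cauchy–Schwarz inequality,
$$\tfrac12\sum_x|\mu_{k-1}(x)-\mu_k(x)|\le\tfrac12\sqrt{(2-2A)(2+2A)}\le\tfrac12,$$
which is equivalent to the claim. ∎

### C. Rigidity theorem

**Theorem III.3** (Rigidity). *In a $(\Lambda,\lambda)$-smooth game, for every player $i$, all $a,b\in S_i$ and all $t,t'\in S_{-i}$,*
$$\left(\frac{\pi_i(a,t')}{\pi_i(b,t')}\right)^{p_i}\le\Lambda^{16\sqrt n}\left(\frac{\pi_i(a,t)}{\pi_i(b,t)}\right)^{p_i}.$$

*Proof.* Take the chain of Lemma III.2. For every $x\in S_{-i}$,
$$d(\mu_k)-d(\mu_{k-1})\le\big(d(\mu_k)-D(x)\big)_++\big(D(x)-d(\mu_{k-1})\big)_+.$$
Multiply by $\min\{\mu_{k-1}(x),\mu_k(x)\}$ and sum over $x$. The right-hand side sums to at most $2c$ by Lemma III.1, and the multipliers sum to at least $1/2$. Hence $d(\mu_k)-d(\mu_{k-1})\le4c$. Summing over $k$ gives $d(t')-d(t)\le16c\sqrt n$. ∎

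*Remark III.4.* For $\Lambda=1$, payoff ratios do not depend on the opponents at all. Each action is then either dominant or strictly dominated, so every CCE is supported on PNE. These are optimal by (2), and (3) gives $\mathrm{PoA}_{\rm CCE}=1$. This is why the lower bounds below assume $\Lambda>1$.

## IV. Bounds for Mixed and Correlated Equilibria

### A. Upper bound

Call a profile *undominated* if none of its actions is strictly dominated by another pure action.

**Theorem IV.1** (CE bound). *In a $(\Lambda,\lambda)$-smooth game, every undominated profile $s$ satisfies*
$$W^\star/W(s)\le\Lambda^{(1+16n^{3/2})/\lambda}.\tag{4}$$
*Consequently,*
$$\mathrm{PoA}^{\rm post}_{\rm CE}\le\Lambda^{(1+16n^{3/2})/\lambda},\qquad \mathrm{PoA}_{\rm CE}\le\Lambda^{1/\lambda}\cdot\Lambda^{16\,\theta\,n^{3/2}}.$$

*Proof.* Since $s_i^\star$ does not strictly dominate $s_i$, there is $t\in S_{-i}$ with $v_i(s_i^\star,t)\le v_i(s_i,t)$. Theorem III.3 then gives $v_i(s_i^\star,s_{-i})-v_i(s)\le16c\sqrt n$. Summing over $i$ and using (2), we obtain $F(s^\star)-F(s)\le c(1+16n^{3/2})$, which is (4).

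A CE $\sigma$ never recommends a strictly dominated action, so (4) holds throughout its support. This proves the ex post bound. By (3), (1) and (4),
$$\frac{\overline W(\sigma)}{W^\star}\ge\Lambda^{-1}\,\mathbb E_\sigma\Big(\frac{W(s)}{W^\star}\Big)^{1-\lambda}\ge\Lambda^{-1-\theta(1+16n^{3/2})}.$$
Since $1+\theta=1/\lambda$, the ex ante bound follows. ∎

### B. Code games

To match the exponent, a linear number of players must each meet the rigidity bound up to a constant, and all of them must take a socially harmful action in equilibrium. We assign each of these players her own codeword, near which her harmful action is attractive. The codewords are far apart, so their costs in (2) do not accumulate.

Let $n\ge25$ and $c>0$. Let $m$ be the power of two in $[n/3,2n/3)$, and put $q=n-1-m$. Then $m\ge16$ and $1\le q\le2m-1$. The truth tables of the affine functions on $\mathbb F_2^{\log_2m}$ form the first-order Reed–Muller code. They are $2m$ words in $\{0,1\}^m$, including $0$, at pairwise Hamming distance at least $m/2$. Choose distinct nonzero codewords $w^1,\dots,w^q$, and set
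$$\rho=\frac m4-1,\qquad z_j(x)=\rho-\|x-w^j\|_1,\qquad \phi_j=(z_j)_+,$$
$$\Phi=-\frac c{2m}\sum_{j}\phi_j^2,\qquad T=\frac{c\rho}{2\sqrt m},\qquad g_j=\frac c{\sqrt m}\,\phi_j-T.$$

Since $2\rho<m/2$, each $x\in\{0,1\}^m$ has $z_j(x)\ge0$ for at most one $j$. All $\phi_j$ vanish at $0$ and at the unit vectors. Moreover, $g_j(0)=-T$ and $g_j(w^j)=T$.

We also need the size of $T$. From $m\ge16$ we get $\rho\ge3m/16$, so $T\ge\frac3{32}c\sqrt m$. The function $(n-1-m)\sqrt m$ is concave in $m$, and for $n\ge25$ it is at least $0.239\,n^{3/2}$ at both $m=n/3$ and $m=2n/3$. Hence
$$2T\ge\frac{c\sqrt n}{10},\qquad qT>\frac{c\,n^{3/2}}{45}.\tag{5}$$

**Definition IV.2** (Code game). There are $m$ *senders* $u$ with actions $x_u\in\{0,1\}$, and $q$ *investors* $j$ with actions $a_j\in\{0,1\}$. There is also one *bystander*, indexed $0$, whose two actions affect no payoff. Given real parameters $\varepsilon_u$ and $h_j$, let
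$$v_u=\Phi(x)+\varepsilon_ux_u,\qquad v_j=a_jg_j(x)+h_j\mathbf 1[x=w^j],$$
$$F=\Phi(x)+\sum_u\varepsilon_ux_u+\sum_ja_jg_j(x),\qquad v_0=\frac F\lambda-\sum_uv_u-\sum_jv_j.$$
The surpluses are $\pi_i=e^{v_i/p_i}$. By the choice of $v_0$, we have $F=\lambda\log W$, as in Section II.

**Lemma IV.3.** *The code game is $(\Lambda,\lambda)$-smooth for all values of $\varepsilon_u$ and $h_j$.*

*Proof.* Fix $s=(x,a)$ and $s'=(x',a')$. Put $y_j=\phi_j(x')-\phi_j(x)$, and let $x^u$ be $x$ with coordinate $u$ replaced by $x_u'$. The terms in $\varepsilon_u$ and $h_j$ cancel from (2), and the bystander's deviation contributes nothing. The left-hand side of (2) minus $\big(F(s')-F(s)\big)$ therefore equals
$$\sum_j\Big(\frac c{2m}B_j-\frac c{\sqrt m}\,a_j'y_j\Big),\tag{6}$$
where
$$B_j=\phi_j(x')^2-\phi_j(x)^2-\sum_u\big[\phi_j(x^u)^2-\phi_j(x)^2\big].$$
We must show that (6) is at least $-c$.

If $z_j(x)<0$, then $z_j(x)\le-1$ by integrality. So $\phi_j$ vanishes at $x$ and at every $x^u$, and $B_j=y_j^2$.

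If $z_j(x)\ge0$, write $\phi=\phi_j(x)=z_j(x)$ and $e_u=z_j(x^u)-z_j(x)\in\{0,\pm1\}$. Then $\phi_j(x^u)^2\le(\phi+e_u)^2$ and $\sum_ue_u=z_j(x')-\phi\le y_j$. Hence
$$B_j\ge(\phi+y_j)^2-\phi^2-2\phi y_j-m=y_j^2-m.$$

The second case occurs for at most one $j$, so (6) is at least
$$-\frac c2+\sum_j\Big(\frac c{2m}y_j^2-\frac c{\sqrt m}\,a_j'y_j\Big).$$
Terms with $y_j\le0$ are nonnegative. The inequality $y_j>0$ requires $\phi_j(x')>0$, so it holds for at most one $j$. That term is at least $\min_y\big(cy^2/(2m)-cy/\sqrt m\big)=-c/2$. ∎

### C. Matching lower bound

The term $h_j$ does not affect investor $j$'s preferences at any pure profile. Under lotteries, however, it scales her payoff on the event $x=w^j$, so that a very rare event can decide her action.

**Theorem IV.4** (MNE lower bound). *For all $n\ge25$, $\Lambda>1$, $\lambda\in(0,1]$ and all weights $p$, there is a $(\Lambda,\lambda)$-smooth game with two actions per player such that*
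$$\mathrm{PoA}_{\rm MNE}\ge\tfrac12\,\Lambda^{\theta n^{3/2}/45},\qquad \mathrm{PoA}^{\rm post}_{\rm MNE}\ge\Lambda^{n^{3/2}/(45\lambda)}.$$
*In the same game, the exponent $16\sqrt n$ of Theorem III.3 cannot be lowered below $\sqrt n/10$.*

*Proof.* Take the code game. An investor's private gain from action $1$ is $g_j$, which takes the values $-T$ and $T$. The last claim thus follows from (5).

For $\delta\in(0,1)$, let $\sigma_\delta$ be the product distribution in which each sender plays $1$ with probability $\delta$, every investor plays $1$, and the bystander plays a fixed action. We choose the parameters so that $\sigma_\delta$ is an MNE for small $\delta$. All limits below are for $\delta\to0$, where $\Pr[x=0]\to1$.

*Senders.* Set
$$\varepsilon_u=p_u\log\frac{\mathbb E\,e^{\Phi(0,x_{-u})/p_u}}{\mathbb E\,e^{\Phi(1,x_{-u})/p_u}}.$$
This makes sender $u$ indifferent between her actions. Since $\Phi$ vanishes at $0$ and at the unit vectors, $\varepsilon_u\to0$ and $\mathbb E\pi_u\to1$.

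*Investors.* Let $\xi_j=e^{-T/p_j}\in(0,1)$, and define $h_j$ by
$$\Pr[x=w^j]\,e^{h_j/p_j}=\xi_j(2-\xi_j).$$
Since $w^j\ne0$, we have $h_j\to+\infty$. Off the event $x=w^j$, the investor's payoffs do not depend on $\delta$. Her expected payoff from action $a_j$ therefore tends to
$$\xi_j^{a_j}+\xi_j(2-\xi_j)\,\xi_j^{-a_j}.$$
This equals $2$ for $a_j=1$ and $2-(1-\xi_j)^2$ for $a_j=0$. Action $1$ is thus a strict best response for small $\delta$, and $\sigma_\delta$ is an MNE.

*Welfare.* At $x=0$ and $a=(1,\dots,1)$, we have $F=-qT$ and $v_0=-\theta qT$. The terms $h_j$ enter $v_0$ with a negative sign and do not enter $F$. Hence $\pi_0$ and $W$ remain uniformly bounded above, and
$$\mathbb E\pi_0\to e^{-\theta qT/p_0},\qquad \mathbb E W\to e^{-qT/\lambda}.$$
Combining the three kinds of players,
$$\overline W(\sigma_\delta)\to2^{\sum_jp_j}\,e^{-\theta qT}<2e^{-\theta qT},$$
where the sum runs over the investors. The profile $x=0$, $a=0$ has welfare $1$, so $W^\star\ge1$. By (5), both bounds hold for sufficiently small $\delta$. ∎

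Since $\mathrm{MNE}\subset\mathrm{CE}$, Theorems IV.1 and IV.4 establish the three entries $\Lambda^{\Theta(n^{3/2})}$ in the table.

*Remark IV.5* (All pairs of profiles are needed). The bounds of [5] use (1) only at $s'=s^\star$. For $\lambda<1$, this weaker hypothesis gives no bound for MNE.

Take two equally weighted players with actions $H,T,O$, and let $\varepsilon<1/2$. The profile $(O,O)$ pays $(1,1)$. If exactly one player chooses $O$, she receives $\varepsilon$ and her opponent receives $\delta$. Within $\{H,T\}$, a match pays $(2\varepsilon,\delta)$ and a mismatch pays $(\delta,2\varepsilon)$. For small $\delta$, the optimum is $s^\star=(O,O)$, and every $s\ne s^\star$ satisfies $Q(s,s^\star)\ge\varepsilon\ge W(s)^{1-\lambda}$. So (1) holds at $s'=s^\star$ with $\Lambda=1$. Yet uniform play on $\{H,T\}$ is an MNE of ex ante welfare $\varepsilon+\delta/2$.

## V. Coarse Correlated Equilibria

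### A. Failure of the extension

A CCE may recommend dominated actions, so the argument of Theorem IV.1 does not apply. In fact, no bound holds.

**Theorem V.1** (No CCE bound). *For all $n\ge2$, $\Lambda>1$, $\lambda\in(0,1)$ and all weights $p$, the quantity $\mathrm{PoA}_{\rm CCE}$ is unbounded over $(\Lambda,\lambda)$-smooth games with three actions per player.*

*Proof.* Let $S_i=\{0,1,2\}$ and $b_i(s)=\mathbf 1[s_i=0]$. Let $\chi(s)=1$ if all players choose $1$ or all choose $2$, and $\chi(s)=0$ otherwise. For $M>0$, define
$$v_i=p_i\,c\,\chi-\lambda Mb_i-\frac{(1-\lambda)M}{n-1}\sum_{j\ne i}b_j.$$
Then $\log W=c\chi-M\sum_ib_i$ and $W^\star=\Lambda$. The game is smooth, because
$$\log Q(s,s')\ge-\lambda M\sum_ib_i(s')-(1-\lambda)M\sum_ib_i(s)\ge\lambda\log W(s')+(1-\lambda)\log W(s)-c.$$

Fix $\varepsilon\in(0,1)$. Let $\sigma$ recommend one common action to all players, namely $0$, $1$ or $2$ with probabilities $1-\varepsilon$, $\varepsilon/2$ and $\varepsilon/2$. As $M\to\infty$, each expected payoff tends to $\varepsilon\Lambda$. The payoff from committing to $1$ or to $2$ tends to $\varepsilon(\Lambda+1)/2<\varepsilon\Lambda$, and the payoff from committing to $0$ tends to $0$. Thus $\sigma$ is a CCE for large $M$, and $W^\star/\overline W(\sigma)\to1/\varepsilon$. ∎

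The extension also fails in ordinary resource allocation.

**Example V.2** (Load balancing). Each of $n$ equally weighted players chooses one resource from her own admissible set, as in [4]. She receives $2^{-k}$ if $k$ players use that resource. Write $k_j$ and $o_j$ for the loads under $s$ and $s'$. Then $\log_2W(s)=-\frac1n\sum_jk_j^2$, and
$$\log_2Q(s,s')\ge-\frac1n\sum_jo_j(k_j+1)\ge-1-\frac1{2n}\sum_j(o_j^2+k_j^2).$$
All these games are therefore $(2,\frac12)$-smooth, and their pure PoA is at most $4$.

Now let $n=2M$ with $M$ divisible by $4$. There are $M$ captive players, who can use only resource $0$, and $M$ flexible players, who can use any of the resources $0,1,\dots,M$. A mediator sends a uniformly random quarter of the flexible players to resource $0$. It assigns the rest to distinct resources in $\{1,\dots,M\}$, uniformly at random.

A flexible player who obeys receives at least $3/8$ in expectation. A fixed resource $j\ge1$ is used by someone else with probability $\frac34(1-\frac1M)\ge\frac9{16}$, so committing to it yields at most $23/64$. Committing to resource $0$ yields at most $2^{-M}$. The distribution is thus a CCE.

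Its ex ante welfare is at most $(2^{-5M/4}/2)^{1/2}$. Giving each flexible player her own resource achieves $(2^{-M}/2)^{1/2}$. Hence $\mathrm{PoA}_{\rm CCE}\ge2^{n/16}$.

### B. Invariant conditions that do extend

We finally ask what should replace the right-hand side of (1). A CNC transformation multiplies $Q(s,s^\star)$, $W(s)$ and $W^\star$ by a common factor. An invariant lower bound on the first in terms of the other two must therefore be homogeneous of degree one.

**Definition V.3.** Let $\Psi:(0,1]\to[0,\infty)$ satisfy $\Psi(1)\le1$. A game is $\Psi$-*smooth* if some optimum $s^\star$ satisfies
$$Q(s,s^\star)\ge W^\star\,\Psi\big(W(s)/W^\star\big)\qquad\text{for all } s\in S.$$
The *affine value* of $\Psi$ is
$$\gamma(\Psi)=\sup\Big\{\frac\alpha{1+\beta}:\ \alpha,\beta\ge0,\ \ \alpha-\beta r\le\Psi(r)\ \text{ for all } r\in(0,1]\Big\}.$$

The restriction $\Psi(1)\le1$ is forced by the case $s=s^\star$. The next proof uses convex separation, in the spirit of [6].

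**Theorem V.4** (Exact CCE guarantee). *The supremum of $\mathrm{PoA}_{\rm CCE}$ over all $\Psi$-smooth games is $1/\gamma(\Psi)$, with $1/0=\infty$. The supremum is the same over games with three equally weighted players.*

*Proof.* Normalise $W^\star=1$. If $\alpha-\beta r\le\Psi(r)$ for all $r$, with $\beta\ge0$, then (3) gives
$$\overline W(\sigma)\ge\alpha-\beta\,\mathbb E_\sigma W\ge\alpha-\beta\,\overline W(\sigma)$$
for every CCE $\sigma$. Hence $\overline W(\sigma)\ge\gamma(\Psi)$.

Conversely, fix $\gamma>\gamma(\Psi)$. We claim that the convex hull of the graph of $\Psi$ meets the open quadrant $(-\infty,\gamma)^2$. Otherwise, separation gives $\tau\in[0,1]$ with $\tau r+(1-\tau)\Psi(r)\ge\gamma$ for all $r\in(0,1]$. Since $\gamma>0$, we must have $\tau<1$. The pair $\alpha=\gamma/(1-\tau)$, $\beta=\tau/(1-\tau)$ then shows $\gamma(\Psi)\ge\gamma$, a contradiction.

There is thus a finitely supported random variable $r\in(0,1]$ with $\mathbb Er<\gamma$ and $\eta:=\gamma-\mathbb E\Psi(r)>0$. Choose $z>1$ with $\mathbb Er\cdot(z+1+z^{-1})/3=\gamma$. A *state* is a pair $\omega=(r,\zeta)$, where $\zeta$ is an independent, uniformly random permutation of $(z,1,z^{-1})$. Each of three players either names a state or plays an extra action $O$. Payoffs are as follows.

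- If all name the same state $(r,\zeta)$, player $i$ receives $r\zeta_i$, so that $W=r$.
- A player who names a state while both opponents name one other state receives $r_{\min}/z$, where $r_{\min}$ is the smallest value of $r$.
- A player who plays $O$ receives $1$ if both opponents play $O$, and $\Psi(r)+\eta$ if both name the same state $(r,\zeta)$. She receives a large constant $L$ if their actions differ.

At every non-unanimous profile, at least one payoff is still unspecified. Choose the unspecified payoffs to be positive and such that $W=1$ there. Then $s^\star=(O,O,O)$ is optimal and $W^\star=1$.

The inequality of Definition V.3 holds at unanimous profiles by construction. At any other profile, some player faces two different actions and would receive $L$ from $O$. Hence $Q(s,s^\star)\ge1\ge\Psi(1)$ once $L$ is large.

Let $\sigma$ recommend the random state $\omega$ to all three players. Each has expected payoff $\gamma$. Committing to $O$ yields $\mathbb E\Psi(r)+\eta=\gamma$, and committing to a fixed state never yields more than obeying. So $\sigma$ is a CCE with $\overline W(\sigma)=\gamma$. Letting $\gamma\downarrow\gamma(\Psi)$ completes the proof. ∎

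*Remark V.5.* Condition (1) at $s'=s^\star$ corresponds to $\Psi(r)=r^{1-\lambda}/\Lambda$. Its affine value is $1/\Lambda$ for $\lambda=1$, which recovers the CCE bound of [5], and $0$ for $\lambda<1$. A two-parameter condition that is both invariant and robust is
$$Q(s,s^\star)\ge\alpha W^\star-\beta W(s),\qquad \alpha>0,\ \beta\ge0.$$
This is the inequality of [2] with sums over players replaced by geometric means, and it gives $\mathrm{PoA}_{\rm CCE}\le(1+\beta)/\alpha$. By Theorem V.4, no $\Psi$ guarantees more than the inequalities of this form that it implies.

## VI. Conclusion

Imposed on all pairs of profiles, multiplicative smoothness confines each player's weighted log-payoff ratios to a window of width $O(\sqrt n\log\Lambda)$. This rigidity keeps the inefficiency of mixed and correlated equilibria bounded for each $n$, whatever the number of actions. For fixed $\Lambda>1$ and $\lambda<1$, the worst case is nevertheless $\Lambda^{\Theta(n^{3/2})}$, and coarse correlated equilibria have no guarantee at all. A designer who needs an invariant ex ante guarantee for such equilibria can use the affine condition of Remark V.5, which includes the case $\lambda=1$.

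Two questions remain open. First, the constants $16$ and $1/45$ in the exponents are far apart, and we have not determined the sharp constant. Second, the code game relies on rare events with very large payoffs. It would be useful to know the mixed and correlated PoA of structured classes with $\lambda<1$, beginning with the games of Example V.2.
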